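# The Round Complexity of Learning Positive ReLU Networks under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive, bias-free, one-hidden-layer ReLU networks can be learned in polynomial time under Gaussian inputs, by algorithms that repeatedly return to the data with new statistics. We determine how many such rounds are necessary. Let $n$ bound the dimension, the width, and the inverse accuracy. Statistical query learning with polynomial resources takes $\Theta(\log n/\log\log n)$ rounds. Below this threshold, the optimal query complexity with $R\ge2$ rounds is $n^{\Theta(\log n/R)}$. The same bounds hold for the number of users in locally private and one-bit protocols. The lower bounds allow unlimited computation and arbitrary hypotheses. The upper bounds also bound the running time and return a positive network of at most twice the target width. The lower bound nests moment-matching measures, each of which hides the next at a constant cost in mass. The algorithms simulate Gaussian localization on a stored moment tensor and charge every expensive scale to a drop in the mass around a hidden direction.

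## 1. Introduction

Zheng [1] and Diakonikolas, Diakonikolas, Wang, and Zarifis [2] recently gave fully polynomial algorithms for learning positive sums of ReLUs under Gaussian inputs. Both algorithms are highly sequential. In [1], each compressed moment determines which moment to estimate next, and each direction cover determines where to localize next. When the width and inverse accuracy are about $n$, this takes on the order of $\log^2n$ stages of estimation. An earlier learner [3] consults the data in a bounded number of stages, but has quasi-polynomial cost. We ask how much of the sequential structure belongs to the problem itself.

We count rounds of statistical queries. A round can represent one exchange with a population of users, or one evaluation of a population gradient at finite precision. We show that polynomial learning takes $\Theta(\log n/\log\log n)$ rounds, and we determine the cost of using fewer. In particular, any fixed number of rounds requires query complexity $n^{\Omega(\log n)}$. The transition is abrupt: a constant-factor increase in the number of rounds lowers the complexity from $n^{\Theta(\log\log n)}$ to $n^{O(1)}$.

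Positivity is the obstacle to a lower bound, because a cluster of hidden units cannot be cancelled by other units. We show that it can instead be absorbed. Any probability measure on the unit ball of $\mathbb R^m$ is one fifth of a mixture, supported in radius $O(m^3)$, whose moments through degree $m$ are fixed in advance. Nesting this construction gives a network in which the position of each cluster must be learned before the next cluster can be detected.

For the upper bounds, we follow the mass near a hidden direction as the radius shrinks. This mass can drop substantially only a few times. At every other scale, one second-moment computation reduces the local problem to a small subspace, and one further round gains a polylogarithmic factor in accuracy. With a larger query budget, many localization steps can be carried out on a stored tensor without returning to the data.

**Relation to prior work.** Learners for positive networks were developed in [5, 3, 4] before the fully polynomial results [1, 2]. The correlational query lower bound of [5] concerns signed output weights. We know of no earlier lower bound on rounds for the positive class. Separations between interactive and noninteractive learning are known for masked parities and linear classifiers [7, 8, 9]. Revealing one hidden layer per round is a standard method in parallel optimization [11, 12]. Moment matching [10] and Gram-matrix arguments [13] are standard for statistical queries. The new ingredient in our lower bound is moment matching that can be nested at a constant loss of mass.

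From [1] we take the Hermite queries, the final regression, and the scheme of localizing, inverting, and pruning. The localization identity goes back to [14], and our filter is a localized form of the closeness test in [2]. We arrange the compression of [4, 1] on a binary tree, as in the hierarchical tensor format [15]. Decoding by random contractions appears in [16, 1, 2]. Our version applies to every permutation-invariant positive semidefinite matrix, which permits localization without queries. The idea of covering the hidden directions from a single moment tensor is due to [3].

## 2. Models and main results

Let $X\sim\mathcal N(0,I_d)$ and
$$
\mathcal F_k=\Big\{f(x)=\sum_{i=1}^{k}a_i\operatorname{ReLU}(u_i^\top x):\ a_i\ge0,\ \sum_ia_i\le1,\ \|u_i\|=1\Big\}.
$$
The directions $u_i$ with $a_i>0$ are the *atoms*. We use the conditional-mean model of [1]: $\mathbb E[Y\mid X]=f(X)$ for some $f\in\mathcal F_k$, and $\mathbb EY^2\le B$ for a known $B\ge1$. Throughout, $0<\varepsilon<1/10$.

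A *statistical query* [6] is a function $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$. An *$R$-round learner with query complexity $Q$* submits at most $Q$ queries in at most $R$ batches. Each batch may depend on the answers to earlier batches. Each answer is within the tolerance $1/Q$ of $\mathbb E\phi(X,Y)$. For every distribution in the model and every valid answering rule, the learner must return $\widehat f$ with $\|\widehat f-f\|_2^2\le\varepsilon$ with probability at least $2/3$.

**Theorem 2.1 (Lower bound).** *There is a universal $c>0$ with the following property. Suppose $k\ge2^{32}$, $d\ge\log_2k$, and*
$$
1\le R\le\min\Big\{\sqrt k,\ \frac{c\log(1/\varepsilon)}{\log\log k}\Big\}.
$$
*Then every $R$-round learner has query complexity*
$$
Q\ge k^{c\log(1/\varepsilon)/R},
$$
*even for $B=1$. The same bound holds for noiseless labels if the queries are correlations $\mathbb E[Y\psi(X)]$ with $\|\psi\|_2\le1$.*

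The *cost* of a learner is the larger of its query complexity and its operation count. In the next two theorems, the learner succeeds with probability at least $1-\delta$. Its output is a positive network of total weight at most one and width at most $k+\min\{k,d\}$.

**Theorem 2.2 (Polynomial learning in few rounds).** *Put $\Lambda=\log_2(k/\varepsilon)$. There is a learner with $O(\Lambda/\log\Lambda)$ rounds and cost $\operatorname{poly}(d,k,B,\varepsilon^{-1},\log(2/\delta))$.*

**Theorem 2.3 (Learning with a prescribed number of rounds).** *For every $R\ge2$, there is an $R$-round learner with cost*
$$
\operatorname{poly}(d,k,B,\varepsilon^{-1},\log(2/\delta))\cdot(2k)^{C\log(dk/\varepsilon)/R}.
$$

Let $Q(n,R)$ be the least query complexity with which $R$ rounds suffice for all $d,k,B,\varepsilon^{-1}\le n$. Taking $d=k=\varepsilon^{-1}=n$ in Theorem 2.1 and combining the three theorems gives the following.

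**Corollary 2.4 (Round complexity).** *For all sufficiently large $n$,*
$$
Q(n,R)=\begin{cases}n^{\Theta(\log n/R)},&2\le R\le c\log n/\log\log n,\\[2pt] n^{O(1)},&R\ge C\log n/\log\log n.\end{cases}
$$

The theorems also separate the roles of width and accuracy. For $2^{32}\le k\le1/\varepsilon$, $\log_2k\le d\le1/\varepsilon$, and $B=1$, the number of rounds needed for polynomial cost is of order $\min\{\log k,\ \log(1/\varepsilon)/\log\log(1/\varepsilon)\}$. The constant in the lower bound depends on the degree of the polynomial.

The results have a counterpart for independent samples. In a *local protocol*, each of $N$ users holds one independent example and speaks at most once. In each round, the learner selects new users and a randomized channel for each. A channel is *$H$-bounded* if all its output laws have density at most $H$ with respect to one probability measure. An $\varepsilon_0$-locally private channel is $e^{\varepsilon_0}$-bounded, and a $b$-bit channel is $2^b$-bounded.

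**Corollary 2.5 (Local protocols).** *Under the hypotheses of Theorem 2.1, every $R$-round local protocol that learns with $H$-bounded channels has $NH\ge k^{c\log(1/\varepsilon)/R}$. Conversely, Theorems 2.2 and 2.3 hold for local protocols in which each user sends one $(\log2)$-locally private bit, with the number of users included in the cost.*

**Computational model.** Operations are counted in the real-arithmetic model of [1], which includes Gaussian sampling, elementary functions, and symmetric eigendecomposition. The cost also bounds the time to evaluate a query on an example. Queries may use auxiliary randomness, since averaging over it gives an ordinary query. We assume that a learner halts before exceeding its limits on rounds and queries, whatever answers it receives.

**Notation.** The constants $C,c>0$ are universal and may vary. For functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. For matrices, $\|\cdot\|_1$ is the trace norm. Put $[x]=x/\|x\|$. For unit vectors we use
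$$
S(u,v)=\sqrt{1-(u^\top v)^2}=\|uu^\top-vv^\top\|_{\rm op}.
$$
This is the distance from $u$ to the line through $v$, and it is a metric on lines. An atom is *heavy* if its weight is at least $\tau=\sqrt\varepsilon/(100k)$.

## 3. Nested moment matching and the lower bound

Fix an integer $m\ge4$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, and put $r_m=6m^3$. For signed measures, write $\mu\equiv\mu'$ if they give the same integral to every polynomial of degree at most $m$. Let $\mu^{c,s}$ be the image of $\mu$ under $z\mapsto c+sz$. This operation preserves $\equiv$.

### 3.1. Hiding a measure from low-degree moments

**Lemma 3.1 (Absorption at constant cost in mass).** *There is a probability measure $\beta$ on $r_m\mathbb B$ with at most $4^m$ atoms and the following property. For every probability measure $\pi$ on $\mathbb B$, some probability measure $\nu$ on $r_m\mathbb B$ with at most $4^m$ atoms satisfies*
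$$
\tfrac15\pi+\tfrac45\nu\equiv\beta .
$$

*Proof.* Transplant the degree-$m$ Chebyshev polynomial $\mathrm{Ch}_m$ to $[m,m+4m^3]$, and let $s_0,\dots,s_m$ be its extremal points. Lagrange interpolation gives weights $\ell_a$ with $p(0)=\sum_a\ell_ap(s_a)$ whenever $\deg p\le m$. These weights alternate in sign, as do the values of the transplanted polynomial. Hence
$$
\Sigma:=\sum_a|\ell_a|=\mathrm{Ch}_m\Big(1+\frac1{2m^2}\Big)\le \mathrm{Ch}_m(\cosh(1/m))=\cosh1 .
$$
Let $\mathcal U_s$ be the uniform law on $s\mathbb B$, and set
$$
\bar\beta=\Sigma^{-1}\sum_a|\ell_a|\,\mathcal U_{s_a+1},\qquad \pi'=\sum_a\ell_a\,(\pi*\mathcal U_{s_a}).
$$
Both are supported on $r_m\mathbb B$, and $\bar\beta$ does not depend on $\pi$. If $p$ has degree at most $m$, then $s\mapsto\int p\,d(\pi*\mathcal U_s)$ is a polynomial of degree at most $m$ with value $\int p\,d\pi$ at zero. Thus $\pi'\equiv\pi$.

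The measure $\pi*\mathcal U_s$ is supported on $(s+1)\mathbb B$ and has density at most $1/\operatorname{vol}(s\mathbb B)$. For $s\ge m$, it is therefore at most $(1+1/s)^m\,\mathcal U_{s+1}\le e\,\mathcal U_{s+1}$. It follows that $\pi'\le e\Sigma\bar\beta\le5\bar\beta$. So $\bar\nu=(5\bar\beta-\pi')/4$ is a probability measure, and $\frac15\pi+\frac45\bar\nu\equiv\bar\beta$.

By Carathéodory's theorem, each of $\bar\beta,\bar\nu$ is equivalent under $\equiv$ to a probability measure on $r_m\mathbb B$ with at most $\binom{2m}m\le4^m$ atoms. ∎

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^m$. A signed measure $\sigma$ on $\mathbb R^m$ defines the function
$$
F_\sigma(x)=\int\operatorname{ReLU}(x_0+z^\top x')\,d\sigma(z).
$$

**Lemma 3.2 (Decorrelation of separated clusters).** *Let $\sigma,\sigma'$ be signed measures on $\mathbb B/10$, each of total variation at most two. Suppose that $\sigma\equiv0$, that $\sigma$ is supported within distance $r$ of a point $c\in\mathbb B/10$, and that $\sigma'$ is supported at distance at least $D\ge4r$ from $c$. Then*
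$$
|\langle F_\sigma,F_{\sigma'}\rangle|\le4(2r/D)^m .
$$

*Proof.* Fix $z'$ in the support of $\sigma'$, and put $v=[(1,z')]$ and $G(z)=\langle F_{\delta_z},F_{\delta_{z'}}\rangle$. Decompose $(1,z)=a(z)v+b(z)$ with $b(z)\perp v$. When $a(z)>0$, the Gaussian ReLU kernel [1, Section 6.4] gives
$$
G(z)=\frac{\|(1,z')\|}{2\pi}\Big(\|b(z)\|+a(z)\Big(\pi-\arctan\frac{\|b(z)\|}{a(z)}\Big)\Big).\tag{1}
$$
We have $0.98\le a(c)\le1.01$ and
$$
D/2\le\|c-z'\|/\|(1,z')\|\le\|b(c)\|\le\|c-z'\|\le1/5 .
$$
In particular, $D\le\|c-z'\|\le1/5$.

Fix $e\in\mathbb R^m$ with $\|e\|\le r$, and substitute $z=c+\zeta e$. The polynomial $\|b(c+\zeta e)\|^2$ has degree at most two and is nonnegative for real $\zeta$. Its roots, if any, therefore have a common modulus, which is at least $\|b(c)\|/r$. So it has a holomorphic square root on the disc $|\zeta|<D/(2r)$. On this disc $|\zeta|\|e\|\le1/10$, the square root has modulus at most $0.3$, and $0.88\le|a|\le1.11$. The arctangent in (1) is then holomorphic, with modulus below $0.4$. Thus $\zeta\mapsto G(c+\zeta e)$ extends holomorphically to the disc, with modulus at most one.

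By Cauchy's estimates, $G(c+e)$ differs from its degree-$m$ Taylor polynomial at $c$ by at most $\sum_{i>m}(2r/D)^i\le(2r/D)^m$. The measure $\sigma$ annihilates this polynomial. Integrating against $\sigma$ and then $\sigma'$ proves the bound. ∎

### 3.2. The nested networks

Fix $\lambda\ge(4r_m)^4$. Let $\Xi$ be a maximal $\lambda^{-1/2}$-separated subset of $\mathbb B/2$. Comparing volumes gives $|\Xi|\ge(\sqrt\lambda/2)^m\ge\lambda^{m/4}$.

Call a finitely supported probability measure $\mu$ on $r_m\mathbb B$ *admissible* if $\mu\equiv\beta$. For $\xi\in\Xi$, let $\nu_\xi$ be the measure that Lemma 3.1 provides for $\pi=\beta^{\xi,1/\lambda}$, and define
$$
\mathcal S_\xi\mu=\tfrac15\mu^{\xi,1/\lambda}+\tfrac45\nu_\xi .
$$
If $\mu$ is admissible, then so is $\mathcal S_\xi\mu$.

The innermost cluster encodes one bit. Put $w_i=2^{-m}(-1)^i\binom{m+1}i$, and let $\pi_\pm$ be the positive and negative parts of $\sum_{i=0}^{m+1}w_i\delta_{ie_1/(m+1)}$. Both are probability measures. An $(m+1)$-st difference annihilates polynomials of degree $m$, so $\pi_+\equiv\pi_-$. Hence a single $\nu$ from Lemma 3.1 makes both $\beta_\pm=\frac15\pi_\pm+\frac45\nu$ admissible.

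For admissible $\mu$, define
$$
f_\mu=\frac1{2\sqrt{m+1}}F_{\mu^{0,1/\lambda}} .
$$
The measure $\mu^{0,1/\lambda}$ is supported on $\mathbb B/10$. Thus $f_\mu$ is a positive network of total weight at most one, and $|f_\mu(x)|\le\chi(x):=\|x\|/\sqrt{m+1}$. Give it the labels $Y\in\{\pm\chi(X)\}$ with conditional mean $f_\mu(X)$. Then $\mathbb EY^2=1$.

For a query $\phi$, put $\phi_\pm(x)=\frac12(\phi(x,\chi(x))\pm\phi(x,-\chi(x)))$. We have
$$
\mathbb E\phi(X,Y)=\mathbb E\phi_+(X)+\langle\psi,f_\mu\rangle,\qquad\psi=\phi_-/\chi,\qquad\|\psi\|_2^2\le\mathbb E\chi^{-2}=\frac{m+1}{m-1}\le4.\tag{2}
$$
If $d>m+1$, we let $f_\mu$ and $\chi$ ignore the extra coordinates. All the estimates are unchanged.

Draw $\xi_1,\dots,\xi_R\in\Xi$ and $s\in\{+,-\}$ independently and uniformly. Define the *target* $f_*$ and the *proxies* $f_1,\dots,f_R$ by
$$
f_*=f_{\mathcal S_{\xi_1}\cdots\mathcal S_{\xi_R}\beta_s},\qquad f_t=f_{\mathcal S_{\xi_1}\cdots\mathcal S_{\xi_t}\beta}.
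$$
The target has width at most $(R+1)4^m+m+2$. With $c_t=\sum_{i\le t}\lambda^{-i}\xi_i$, any admissible $\mu,\mu'$ satisfy
$$
f_{\mathcal S_{\xi_1}\cdots\mathcal S_{\xi_t}\mu}-f_{\mathcal S_{\xi_1}\cdots\mathcal S_{\xi_t}\mu'}=\frac{5^{-t}}{2\sqrt{m+1}}F_{(\mu-\mu')^{c_t,\lambda^{-t-1}}}.\tag{3}
$$

**Lemma 3.3 (One level per round).** *Fix $t\le R$, all hidden parameters except $\xi_t$, and a function $\psi$ with $\|\psi\|_2\le2$. Then*
$$
\mathbb E_{\xi_t}\langle\psi,f_*-f_t\rangle^2\le32\lambda^{-m/4}.
$$

*Proof.* Apply (3) with $\mu=\mathcal S_{\xi_{t+1}}\cdots\mathcal S_{\xi_R}\beta_s$ and $\mu'=\beta$. Their difference is $\equiv0$ and does not depend on $\xi_t$. Its image in (3) is supported on $\mathbb B/10$, within distance $r=r_m\lambda^{-t-1}$ of $c_t$. Distinct values of $\xi_t$ give centers at distance at least $\lambda^{-t-1/2}$. Lemma 3.2 therefore applies with $D=\lambda^{-t-1/2}/2$, and $2r/D=4r_m\lambda^{-1/2}\le\lambda^{-1/4}$.

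The Gram matrix of the $|\Xi|$ possible functions $f_*-f_t$ thus has off-diagonal entries of magnitude at most $4\lambda^{-m/4}$. Its diagonal entries are at most $4$. Its operator norm is at most $4+4|\Xi|\lambda^{-m/4}$, and the expectation is at most $\|\psi\|_2^2/|\Xi|$ times this norm. ∎

**Lemma 3.4 (Separation of the two targets).** *For fixed $\xi_1,\dots,\xi_R$, the targets with $s=+$ and $s=-$ have squared distance greater than $4\lambda^{-8R}$.*

*Proof.* Put $\kappa=\lambda^{-R-1}/(m+1)$ and $z_i=c_R+i\kappa e_1$. By (3), the difference of the targets is
$$
\frac{5^{-R-1}}{2\sqrt{m+1}}\sum_iw_i\operatorname{ReLU}(x_0+z_i^\top x').
$$
Choose $j$ with $|w_j|\ge1/(m+1)$. Since $\|z_j\|\le1/10$, the event $\{|x'_1|\ge1,\ |z_j^\top x'|\le1\}$ has probability at least $0.3$. Fix $x'$ in this event and put $y=x_0+z_j^\top x'$. For $|y|\le\kappa$, the sum equals $w_j|y|/2$ plus an affine function of $y$, and the Gaussian density of $x_0$ is at least $0.05$.

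The squared distance from $|y|$ to the affine functions in $L^2[-\kappa,\kappa]$ is $\kappa^3/6$. The squared norm of the sum is therefore at least $w_j^2\kappa^3/1600$. The squared distance between the targets is at least
$$
\frac{25^{-R}\lambda^{-3R-3}}{160000\,(m+1)^6}>4\lambda^{-4R-4}\ge4\lambda^{-8R},
$$
because $\lambda\ge(24m^3)^4>640000(m+1)^6$. ∎

### 3.3. Queries and local protocols

**Proposition 3.5 (Explicit lower bound).** *Suppose $m\ge4$, $d>m$, $k\ge(R+1)4^m+m+2$, and $\varepsilon\le(24m^3)^{-32R}$. Then every $R$-round learner has $Q\ge\varepsilon^{-m/(192R)}$. The same bound holds for correlation queries to noiseless labels, and for the product $NH$ in a local protocol.*

*Proof.* Take $\lambda=\varepsilon^{-1/(8R)}$. In the *ideal run*, answer each query of round $t$ by its exact expectation under the proxy $f_t$. The queries of round $t$ then depend only on the learner's coins and $\xi_1,\dots,\xi_{t-1}$. The whole run is independent of $s$, so by Lemma 3.4 it succeeds with probability at most $1/2$.

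By (2), Lemma 3.3, and Markov's inequality, each ideal answer differs from the true expectation by more than $1/Q$ with conditional probability at most $32Q^2\lambda^{-m/4}$. Consider the valid oracle that gives the proxy answer when it is within tolerance and the exact answer otherwise. It reproduces the ideal run except with probability $32Q^3\lambda^{-m/4}$. Success probability $2/3$ therefore forces
$$
Q^3\ge\lambda^{m/4}/192\ge\lambda^{m/8},
$$
which is the claimed bound. For correlation queries, apply Lemma 3.3 directly.

For a local protocol, the ideal run gives the users of round $t$ examples labeled according to $f_t$. It is again independent of $s$, and the channels of round $t$ are independent of $(\xi_t,\dots,\xi_R,s)$. Fix such a channel, with output densities $p(o\mid x,y)\le H$ relative to a probability measure $P_0$. For each $o$, the function $p(o\mid\cdot)/H$ is a query. Apply (2) and Lemma 3.3, and integrate over $P_0$. The expected total variation distance between the message laws under $f_*$ and $f_t$ is at most $\frac H2\sqrt{32}\,\lambda^{-m/8}$.

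Coupling the messages one at a time makes the real and ideal runs agree except with probability $3NH\lambda^{-m/8}$. Hence $NH\ge\lambda^{m/8}/18\ge\lambda^{m/24}$. ∎

*Proof of Theorem 2.1.* Take $m=\lfloor\frac18\log_2k\rfloor\ge4$. Then $d>m$ and
$$
(R+1)4^m+m+2\le(\sqrt k+1)k^{1/4}+m+2\le k .
$$
For sufficiently small $c$, the bound on $R$ gives $\varepsilon\le(24m^3)^{-32R}$. Apply Proposition 3.5. ∎

## 4. Localized moments in few rounds

For a unit vector $w$ and $\rho\in(0,1]$, put
$$
T=T_{w,\rho}=I-(1-\rho)ww^\top,\qquad v_i=[Tu_i].
$$
For a real tensor $J$ of order $2j$, write $p_J(z)=\langle J,z^{\otimes2j}\rangle$, extended as a polynomial to complex $z$.

### 4.1. Localization and filtering

**Lemma 4.1 (Moment queries).** *Let $j\ge1$ and $\|J\|_{\rm F}\le1$. One query with inverse tolerance $\operatorname{poly}(2^j,B,\rho^{-1},\eta^{-1})$ determines $\sum_ia_i\|Tu_i\|\,p_J(v_i)$ within $\eta$. Evaluating the query requires one evaluation of $p_J$.*

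*Proof.* We use two facts from [1, Section 3.1 and Lemma 5.2]. First, let $Z$ be an independent standard Gaussian vector, and let $c_{2j}$ be the normalized Hermite coefficient of the ReLU. The function $\Psi(x,z)=\operatorname{Re}p_J(x+\mathrm iz)/(c_{2j}\sqrt{(2j)!})$ satisfies
$$
\mathbb E[\operatorname{ReLU}(v^\top X)\Psi(X,Z)]=p_J(v)\quad(\|v\|=1),\qquad\mathbb E\Psi^2\le C4^j(j+1)^{5/2}.
$$
Second, $\mathcal N(0,T^2)$ has density $g(x)=\rho^{-1}\exp(-(\rho^{-2}-1)(w^\top x)^2/2)$ relative to $\mathcal N(0,I_d)$.

Put $\psi=g(X)\Psi(T^{-1}X,Z)$. Then $\mathbb E[Y\psi]=\mathbb E[f(TX)\Psi(X,Z)]$ is the required sum, and $\mathbb E\psi^2\le\rho^{-1}\mathbb E\Psi^2$.

Clip $\psi$ at level $M$. Since $\mathbb E[Y\mid X]=f$ and $\|f\|_4\le2$, Hölder's and Markov's inequalities bound the bias by $2\|\psi\|_2^{3/2}M^{-1/2}$. Clipping $Y$ at level $M'$ adds bias at most $MB/M'$. Polynomial choices of $M,M'$ make the total bias at most $\eta/2$. The clipped product divided by $MM'$ is the query. ∎

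The second assertion below is a form of the inverse contraction in [1, Lemma 5.3] that holds at all scales.

**Lemma 4.2 (Distortion of directions).** *Suppose $S(u,w)\le\rho$, and put $v=[Tu]$.*

1. *For every unit $u'$, $S([Tu'],v)\le S(u',u)/\rho$.*
2. *If $S(\widehat v,v)\le1/10$, then $S([T^{-1}\widehat v],u)\le3\rho\,S(\widehat v,v)$.*

*Moreover, the numbers $\gamma_i=|w^\top v_i|$ always satisfy*
$$
\|Tu_i\|\gamma_i\le\rho,\qquad\gamma_i\le\frac{\rho}{S(u_i,w)},\qquad\gamma_i\ge\frac13\ \text{ if }\ S(u_i,w)\le2\rho\le\frac12.\tag{4}
$$

*Proof.* The singular values of $T$ are $\rho,1,\dots,1$. The distance from $Tu$ to the line through $Tu'$ is thus at most $S(u,u')$, and $\|Tu\|\ge\rho$. This proves the first assertion.

For the second, note that $\|Tu\|\le\sqrt2\rho$. Writing $v=(v^\top\widehat v)\widehat v+e$ with $\|e\|\le1/10$ gives
$$
\|T^{-1}\widehat v\|\ge\|T^{-1}v\|-\frac1{10\rho}\ge\frac{0.6}\rho .
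$$
So $u'=[T^{-1}\widehat v]$ has $\|Tu'\|\le\rho/0.6$. The map $T$ multiplies two-dimensional areas by at least $\rho$. Hence
$$
\rho\,S(u,u')\le\|Tu\|\|Tu'\|S(v,\widehat v)\le3\rho^2S(v,\widehat v).
$$

Finally, with $s=S(u_i,w)$, we have $\|Tu_i\|^2=\rho^2(1-s^2)+s^2$ and $\gamma_i=\rho\sqrt{1-s^2}/\|Tu_i\|$. These identities give (4). ∎

**Lemma 4.3 (Filtering in one round).** *Let $\mathcal L$ be a list of unit vectors and $r\in(0,1]$. One round of $|\mathcal L|$ queries, with inverse tolerance $\operatorname{poly}(B,\tau^{-1},r^{-1})$, yields a sublist of at most $k$ vectors. Every heavy atom within $r/16$ of $\mathcal L$ is within $r$ of the sublist.*

*Proof.* Put $\rho=r/16$, $p=\lceil\log_4(4/(\tau\rho))\rceil$, and $z_0=\tau\rho9^{-p}$. For each $w\in\mathcal L$, use Lemma 4.1 with $J=w^{\otimes2p}$ to estimate $\sum_ia_i\|Tu_i\|\gamma_i^{2p}$ within $z_0/8$. Keep $w$ if the estimate is at least $z_0/2$.

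By (4), the sum is at least $z_0$ if a heavy atom is within $\rho$ of $w$. It is at most $36^{-p}\le z_0/4$ if no atom is within $6\rho$. Among the kept vectors, take a maximal subset with mutual distances greater than $12\rho$. Its members are within $6\rho$ of distinct atoms, so there are at most $k$. By maximality, every heavy atom within $\rho$ of $\mathcal L$ is within $13\rho$ of this subset. ∎

### 4.2. Compression by doubling

For an integer $q\ge0$, define the *local weights*
$$
b_i=\begin{cases}a_i\|Tu_i\|\gamma_i^{2q},&\rho\le1/4,\\ a_i\|Tu_i\|,&\rho>1/4,\end{cases}\qquad\bar b=\sum_ib_i\le1 .
$$
Lemma 4.1 gives access to $\sum_ib_ip_J(v_i)$, using $J\otimes w^{\otimes2q}$ in the first case. By (4),
$$
b_i\ge a_i\rho9^{-q}\quad\text{whenever }S(u_i,w)\le2\rho.\tag{5}
$$
Given a $d\times m$ isometry $E$, put
$$
\Pi=EE^\top,\qquad x_i=\Pi v_i,\qquad M_j=\sum_ib_i\,x_i^{\otimes j}(x_i^{\otimes j})^\top .
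$$

**Lemma 4.4 (Tree compression).** *Let $j_0\le t$ be powers of two and $\eta\in(0,1)$. In $1+\log_2(t/j_0)$ rounds and at cost $\operatorname{poly}(d,k,B,m^{j_0},2^{t+q},\rho^{-1},\eta^{-1})$, one obtains an implicit matrix $G$ with*
$$
\|GG^\top-M_t\|_1\le\eta .
$$
*Within the same cost and without further queries, one can compute $G^\top(y_1\otimes\dots\otimes y_t)$ for any vectors $y_1,\dots,y_t$, and $G^\top W^{\otimes t}G$ for any $d\times d$ matrix $W$.*

*Proof.* Put $\eta'=\eta^2/(32t)$ and $U_{j_0}=E^{\otimes j_0}$. For $j=j_0,2j_0,\dots,t$, use one round to estimate all entries of $C_j=U_j^\top M_jU_j$. These are moment queries, because $U_j^\top x_i^{\otimes j}=U_j^\top v_i^{\otimes j}$. Projecting the estimate onto the positive semidefinite cone does not increase its Frobenius error. Inverse-polynomial entrywise accuracy therefore gives $\widehat C_j\succeq0$ with $\|\widehat C_j-C_j\|_1\le\eta'$.

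If $j<t$, let $O_j$ consist of the $k$ leading eigenvectors of $\widehat C_j$, or all of them if there are fewer, and set $U_{2j}=(U_jO_j)\otimes(U_jO_j)$. Return $G=U_t\widehat C_t^{1/2}$.

Put $P=O_jO_j^\top$. Since $C_j$ has rank at most $k$, some orthogonal projector $P_0$ of the same rank as $P$ contains its range. Optimality of $P$ gives
$$
\operatorname{tr}((I-P)C_j)=\operatorname{tr}((P_0-P)C_j)\le\operatorname{tr}((P_0-P)(C_j-\widehat C_j))\le\eta'.
$$
Let $e_j=\sum_ib_i\|(I-U_jU_j^\top)x_i^{\otimes j}\|^2$. For any orthogonal projector $P'$ and $\|y\|\le1$,
$$
\|(I-P'\otimes P')(y\otimes y)\|^2=\|y\|^4-\|P'y\|^4\le2\|(I-P')y\|^2 .
$$
Thus $e_{j_0}=0$ and $e_{2j}\le2(e_j+\eta')$, so $e_t\le2t\eta'$. Projecting $M_t$ on both sides onto the range of $U_t$ changes it by at most $2\sqrt{e_t}$ in trace norm. The total error is at most $\eta'+2\sqrt{2t\eta'}\le\eta$.

Both contractions, and the query polynomials, are computed recursively along the tree. Every $U_j$ has at most $\max\{m^{j_0},k^2\}$ columns, which gives the cost. ∎

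## 5. Decoding without further queries

For independent standard Gaussian vectors $g_1,\dots,g_{t-1}$, put $K_g=g_1^\top\otimes\dots\otimes g_{t-1}^\top\otimes I_d$. To *decode* a symmetric matrix $\widehat A$ on $(\mathbb R^d)^{\otimes t}$ is to return a unit leading eigenvector of $K_g\widehat AK_g^\top$. Positive rescaling of $\widehat A$ does not affect the result.

**Lemma 5.1 (Decoding a permutation-invariant matrix).** *Let $A\succeq0$ commute with all permutations of the $t$ factors, with $\operatorname{tr}A\le1$. Suppose a unit vector $v$ satisfies $\langle v^{\otimes t},Av^{\otimes t}\rangle\ge\alpha>0$. Let $\theta\in(0,1/10]$ and $s=\theta^2/100$, and assume*
$$
t\ge s^{-1}\log_2\frac2{s\alpha},\qquad\|\widehat A-A\|_1\le s\alpha .
$$
*Then decoding $\widehat A$ returns a vector within $\theta$ of $v$ with probability at least $e^{-Ct}$.*

*Proof.* Write $A_g=K_gAK_g^\top$ and
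$$
G_\parallel=v^\top A_gv,\qquad G_\perp=\operatorname{tr}A_g-G_\parallel,\qquad\Delta=\|K_g(\widehat A-A)K_g^\top\|_1 .
$$
Condition on $|g_r^\top v|\ge1$ for all $r$, an event of probability at least $4^{-t}$. Denote conditional expectation by $\mathbb E'$. The $g_r$ remain independent, with
$$
\mathbb E'g_rg_r^\top=\kappa vv^\top+(I-vv^\top),\qquad\kappa=\mathbb E'(g_1^\top v)^2\in[2,3].
$$

Split each tensor factor into $\mathbb Rv$ and $v^\perp$. Let $p_j$ be the trace of $A$ on the subspace with exactly $j$ factors in $v^\perp$. Then $p_0\ge\alpha$ and $\sum_jp_j\le1$. By permutation invariance, the last factor lies in $v^\perp$ for a fraction $j/t$ of this trace. Consequently,
$$
\mathbb E'G_\parallel=\kappa^{t-1}\sum_jp_j\kappa^{-j}\Big(1-\frac jt\Big),\qquad\mathbb E'G_\perp=\kappa^{t-1}\sum_jp_j\kappa^{1-j}\frac jt .
$$
In particular, $\mathbb E'G_\parallel\ge\kappa^{t-1}\alpha$. The terms with $j\le st$ contribute at most $4s\,\mathbb E'G_\parallel$ to $\mathbb E'G_\perp$. The others contribute at most $\kappa^{t-1}2^{1-st}\le\kappa^{t-1}s\alpha$. Treating the positive and negative parts of $\widehat A-A$ separately gives $\mathbb E'\Delta\le\kappa^{t-1}s\alpha$. Hence
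$$
\mathbb E'(G_\perp+\Delta)\le6s\,\mathbb E'G_\parallel .
$$

Let $\mathcal E$ be the event $G_\perp+\Delta<7sG_\parallel$. Then
$$
s\,\mathbb E'G_\parallel\le\mathbb E'[7sG_\parallel-G_\perp-\Delta]\le7s\,\mathbb E'[G_\parallel\mathbf 1_{\mathcal E}].
$$
The variable $G_\parallel$ is a sum of squares of polynomials of degree $t-1$, and its unconditional mean is at most one. Gaussian hypercontractivity gives $\mathbb EG_\parallel^2\le9^t$, so $\mathbb E'G_\parallel^2\le36^t$. By Cauchy–Schwarz, $\mathcal E$ has conditional probability at least $\alpha^2/(49\cdot36^t)$. Since $\alpha\ge2^{-t}$, its unconditional probability is at least $e^{-Ct}$.

Let $\widehat v$ be the output and $z=|v^\top\widehat v|$. We have $\widehat v^\top A_g\widehat v\ge G_\parallel-2\Delta$, and therefore
$$
2G_\parallel-2\Delta\le\operatorname{tr}\big(A_g(vv^\top+\widehat v\widehat v^\top)\big)\le(1+z)(G_\parallel+G_\perp).
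$$
On $\mathcal E$, this gives $1-z\le14s$, so $S(v,\widehat v)^2\le28s<\theta^2$. ∎

Localization acts linearly on moment tensors, so it can be applied to a stored estimate. Doing so makes the weights very uneven. A resolvent equalizes them while preserving the rank and the permutation invariance required by Lemma 5.1.

**Lemma 5.2 (Localization on a stored tensor).** *Let $M=\sum_{i\le k}\beta_i\,y_i^{\otimes t}(y_i^{\otimes t})^\top$ with unit $y_i$, $\beta_i\ge0$, and $t\ge10^4\log_2(4\cdot10^4k)$. Let $\theta\in(0,1/2]$ and $\beta>0$. Suppose $G$ supports the two contractions of Lemma 4.4 and*
$$
\|GG^\top-M\|_1\le10^{-5}\beta\theta^{2t}.
$$
*Then one can compute a list of at most $\theta^{-Ct}\log(2k/\omega)$ vectors which, with probability at least $1-\omega$, comes within $\theta$ of every $y_i$ with $\beta_i\ge\beta$. Each list element takes polynomially many contractions and operations, and no queries.*

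*Proof.* Put $\xi=\beta\theta^{2t}$ and start from any unit vector $w_0$. For $l=0,\dots,\lceil\log_2(1/\theta)\rceil-1$, put $T=T_{w_l,2^{-l}}$ and $G'=T^{\otimes t}G$. Decode
$$
\widehat A=k^{-1}G'(G'^\top G'+\xi I)^{-1}G'^\top
$$
to obtain $\widehat v$, and set $w_{l+1}=[T^{-1}\widehat v]$. The two contractions suffice to compute $G'^\top G'$ and $K_gG'$.

Fix $y=y_i$ with $\beta_i\ge\beta$, and suppose $S(y,w_l)\le2^{-l}$. This holds for $l=0$. Put
$$
M'=T^{\otimes t}MT^{\otimes t},\qquad A=k^{-1}M'(M'+\xi I)^{-1},\qquad v=[Ty].
$$
The matrix $A$ is positive semidefinite and permutation invariant. Its trace is at most one because $M'$ has rank at most $k$. Since $\|Ty\|\ge2^{-l}\ge\theta$, we have $M'\succeq\xi\,v^{\otimes t}(v^{\otimes t})^\top$. Inversion reverses the semidefinite order, so $\langle v^{\otimes t},Av^{\otimes t}\rangle\ge1/(2k)$. The resolvent identity gives
$$
\|\widehat A-A\|_1\le\frac{\|G'G'^\top-M'\|_1}{k\xi}\le\frac{10^{-5}}k .
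$$

Lemma 5.1 now applies with $\alpha=1/(2k)$ and accuracy $1/10$. By Lemma 4.2, $S(y,w_{l+1})\le2^{-l-1}$ with conditional probability at least $e^{-Ct}$. The final vector is thus within $\theta$ of $y$ with probability at least $\theta^{Ct}$, after increasing $C$. Independent repetitions and a union bound finish the proof. ∎

## 6. Regular scales and the learning algorithms

### 6.1. Dimension reduction at a regular scale

For a heavy atom $u$ and an integer $q\ge2$, define
$$
\Phi_q(\rho)=\sum_ia_i\min\Big\{1,\frac\rho{S(u_i,u)}\Big\}^q ,
$$
where the minimum is one if $S(u_i,u)=0$. This function is nondecreasing and takes values in $[\tau,1]$. For an integer $K\ge2$, call the scale $\rho$ *$(q,K)$-regular for $u$* if
$$
\Phi_q(\rho)\le2^{q-1}\Phi_q(\rho/K).
$$

**Lemma 6.1 (Few irregular scales).** *Let $K=2^{hp}$ for positive integers $h,p$. At most $2p\log_2(1/\tau)/q$ of the scales $2^{-hl}$, $l\ge0$, fail to be $(q,K)$-regular for $u$. If $q\ge1+\log_2(1/\tau)$, every scale is regular.*

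*Proof.* The numbers $\log_2(\Phi_q(2^{-hl})/\Phi_q(2^{-h(l+p)}))$ are nonnegative, and their sum telescopes to at most $p\log_2(1/\tau)$. An irregular scale contributes more than $q-1\ge q/2$. The last assertion follows from $\tau\le\Phi_q\le1$. ∎

Given $(w,\rho,q,K)$, call a heavy atom $u$ *eligible* if $S(u,w)\le\rho$ and $\rho$ is $(q,K)$-regular for $u$.

**Lemma 6.2 (A small subspace in one round).** *One round of cost $\operatorname{poly}(d,B,\tau^{-1},\rho^{-1},2^q,K)$ yields an isometry $E$ with $m=\min\{d,144^qK^2\}$ columns and the following property. For every eligible $u$, the vector $v=[Tu]$ satisfies*
$$
\|(I-\Pi)v\|\le4/K,\qquad\langle v^{\otimes t},M_tv^{\otimes t}\rangle\ge\tfrac12144^{-q}\,\bar b\quad(1\le t\le K^2/112).
$$

*Proof.* Estimate $\sum_ib_iv_iv_i^\top$ by a symmetric matrix with operator error at most $\eta=\tau\rho9^{-q}/m$. Let $E$ consist of its $m$ leading eigenvectors.

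Fix an eligible $u$, and let $\mathcal I=\{i:S(u_i,u)\le2\rho/K\}$. For $i\notin\mathcal I$, the $i$th term of $\Phi_q(\rho/K)$ is at most $2^{-q}$ times the $i$th term of $\Phi_q(\rho)$. Regularity gives
$$
\sum_{i\in\mathcal I}a_i\ge\Phi_q(\rho/K)-2^{-q}\Phi_q(\rho)\ge2^{-q}\Phi_q(\rho).
$$

We next show that $\bar b\le\rho8^q\Phi_q(\rho)$. If $\rho\le1/4$, then (4) gives $b_i\le a_i\rho\gamma_i^q$. It also gives $\gamma_i\le2\min\{1,\rho/S(u_i,u)\}$, because $S(u_i,w)\ge S(u_i,u)/2$ whenever $S(u_i,u)>2\rho$. If $\rho>1/4$, then $\bar b\le\sum_ia_i\le4^q\Phi_q(\rho)\le\rho8^q\Phi_q(\rho)$. Together with (5) and Lemma 4.2, these bounds yield
$$
\sum_{i\in\mathcal I}b_i\ge144^{-q}\bar b,\qquad S(v_i,v)\le2/K\quad(i\in\mathcal I).\tag{6}
$$

If $m=d$, then $\Pi=I$. Otherwise, let $e$ be a unit vector orthogonal to the range of $E$. Since $\bar b\ge\tau\rho9^{-q}$ by (5), Weyl's inequality gives
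$$
\sum_ib_i(e^\top v_i)^2\le\bar b/m+2\eta\le3\bar b/m .
$$
By (6), some $i\in\mathcal I$ has $|e^\top v_i|\le2/K$, and hence $|e^\top v|\le4/K$. This proves the first assertion.

Every $i\in\mathcal I$ now has $\|(I-\Pi)v_i\|\le6/K$, so
$$
|x_i^\top v|\ge|v_i^\top v|-24/K^2\ge1-28/K^2 .
$$
Therefore $(x_i^\top v)^{2t}\ge1-56t/K^2\ge1/2$, and (6) gives the second assertion. ∎

### 6.2. Two refinement steps

Both steps start from a pair $(w,\rho)$ and return a list. Each guarantee holds with probability at least $1-\omega$, simultaneously for all eligible atoms. The decoders use fresh randomness after the answers have been received. Write $P$ for a fixed polynomial in $d,k,B,\tau^{-1},\rho^{-1},\log(2/\omega)$.

**Proposition 6.3 (The deep step).** *Let $h,i\ge1$ be integers, $q=2^ih$, and $K=2^{11h}$. In $i+2$ rounds and at cost $P\,2^{Cq}(2k)^{Ch}$, one obtains a list within $2^{-h}\rho/16$ of every eligible atom.*

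*Proof.* Compute $E$ by Lemma 6.2. Let $t=\Theta(\log(2k))$ be the least power of two allowed by Lemma 5.2, and put
$$
j_0=\max\{1,t/2^i\},\qquad\theta=2^{-h}/64,\qquad\beta=\tau\rho9^{-q}4^{-t}.
$$
Apply Lemma 4.4 with error $10^{-5}\beta\theta^{2t}$. This takes at most $i+1$ rounds. Since $m\le2^{19q}$, we have $m^{j_0}\le\max\{d,2^{19th}\}$, which gives the stated cost. Apply Lemma 5.2 to $M_t$, and map every output $\widehat v$ to $[T^{-1}\widehat v]$.

For an eligible atom, $S([\Pi v],v)\le4/K\le2^{-h}/256$. By (5) and $\|\Pi v\|\ge1/2$, the direction $[\Pi v]$ has weight at least $\beta$ in $M_t$. Some $\widehat v$ is therefore within $2^{-h}(1/64+1/256)\le2^{-h}/48$ of $v$. Lemma 4.2 completes the proof. ∎

**Proposition 6.4 (The fast step).** *For every integer $q\ge2$, there is a power of two $K\le Cq^{3/2}$ with the following property. In two rounds and at cost $P\,e^{Cq^4}$, one obtains a list within $\rho/(16q)$ of every eligible atom.*

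*Proof.* Put $\theta=1/(48q)$ and $\alpha=144^{-q}/2$. Let $t=O(q^3)$ be the least power of two allowed by Lemma 5.1, and let $K$ be the least power of two with $K^2\ge112t$. Compute $E$ by Lemma 6.2. Then $m\le e^{Cq}$, so $m^t\le e^{Cq^4}$.

One more round, using Lemma 4.4 with $j_0=t$, estimates $M_t$ to trace error $\alpha\theta^2\tau\rho9^{-q}/100$. If an eligible atom exists, then $\bar b\ge\tau\rho9^{-q}$, and Lemma 5.1 applies to $A=M_t/\bar b$. Decode $e^{Ct}\log(2k/\omega)$ times, and map the outputs back as before. Lemma 4.2 gives accuracy $3\rho\theta=\rho/(16q)$. ∎

### 6.3. Scheduling and the final fit

The learner does not know which scales are regular, so it runs several steps in parallel. Fix an integer $h\ge1$ and put $\rho_l=2^{-hl}$. Let $L$ be the least integer with $16\sqrt2\,\rho_L\le\sqrt\varepsilon/100$. Fix also a *menu* of refinement steps, each with a prescribed advance in level, and a number of rounds $R'$.

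1. Create one arbitrary unit vector as a center at level $0$.
2. When a center $w$ is created at a level $l<L$, start every step of the menu from $(w,\rho_l)$ in the next round. Its destination is $l$ plus its advance, capped at $L$. All running steps share the same rounds.
3. In each round, pool the lists with a common destination $l'$ that were completed in the preceding round. Apply Lemma 4.3 with $r=\rho_{l'}$, and make the surviving vectors centers at level $l'$.
4. Stop all steps after $R'$ rounds. In one last round, apply Lemma 4.3 with $r=16\rho_L$ to all centers at level $L$. In the same round, estimate $\mathbb E[Y\operatorname{ReLU}(\pm w^\top X)]$ within $\varepsilon/100$ for each of these centers, clipping as in Lemma 4.1.

At most $1+kLR'$ centers are created. Choose $\omega$ so that all started steps succeed with probability at least $1-\delta$, and assume this event.

Say that a heavy atom *reaches level $l$* once it is within $\rho_l$ of a center at that level. Every heavy atom reaches level $0$ at the start. Suppose it has reached level $l$, and that $\rho_l$ is regular for it with the parameters of a $p$-round step in the menu. Then it reaches the destination of that step within $p+1$ further rounds.

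For the final fit, we use the following result from [1, Section 6.4]. Suppose at most $k$ unit vectors $w$ are given, and every heavy atom $u$ satisfies $\min_\pm\|u\pm w\|\le\sqrt\varepsilon/100$ for one of them. From the correlations in item 4, a polynomial-time computation then returns a positive network with squared error at most $\varepsilon$, total weight at most one, and width at most $k+\min\{k,d\}$.

Since $\min_\pm\|u\pm w\|\le\sqrt2\,S(u,w)$, it suffices that every heavy atom reach level $L$ within $R'$ rounds.

*Proof of Theorem 2.2.* Take $h=1$, so that $L=O(\log(1/\varepsilon))$. The menu has two steps.

The first is the fast step, with $q$ the largest power of two not exceeding $2\Lambda^{1/4}$. It advances $\log_2q$ levels. The second is the deep step with the least index $I\ge1$ satisfying $2^I\ge1+\log_2(1/\tau)$. It advances one level, and every scale is regular for it by Lemma 6.1. Both steps have polynomial cost, because $q^4=O(\Lambda)$ and $2^I=O(\Lambda)$.

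Follow a heavy atom through the fast step whenever its current scale is regular for that step, and through the deep step otherwise. By Lemma 6.1, the second case occurs at most
$$
\frac{2\log_2K\cdot\log_2(1/\tau)}q=O(\Lambda^{3/4}\log\Lambda)
$$
times. Each occurrence takes $I+3=O(\log\Lambda)$ rounds. It therefore suffices to take
$$
R'=3\Big\lceil\frac L{\log_2q}\Big\rceil+O(\Lambda^{3/4}\log^2\Lambda)=O\Big(\frac\Lambda{\log\Lambda}\Big).\qquad∎
$$

*Proof of Theorem 2.3.* First suppose $R\ge10$. For an integer $h$ chosen below, let $I\ge1$ be least with $2^Ih\ge1+\log_2(1/\tau)$. The menu consists of the deep steps with indices $i=1,\dots,I$, each advancing one level. In all of them $2^q\le4^{h+1}/\tau^2$. The total cost is therefore a polynomial times $(2k)^{Ch}$.

Fix a heavy atom, and let $i(l)\le I$ be the least index for which $\rho_l$ is regular. The atom reaches level $L$ within $\sum_{l<L}(i(l)+3)$ rounds. The scale $\rho_l$ is irregular for every index below $i(l)$, so Lemma 6.1 with $p=11$ gives
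$$
\sum_{l<L}(i(l)+3)\le4L+\sum_{i\ge1}\frac{22\log_2(1/\tau)}{2^ih}\le4+\frac{C_0\Lambda}h
$$
for a universal $C_0$. Choose $h=\lceil2C_0\Lambda/R\rceil$. Including the last round, the algorithm uses at most $5+R/2\le R$ rounds and has the stated cost.

For $2\le R<10$, we use two rounds. Let $t$ be the least power of two allowed by Lemma 5.2. Apply Lemma 4.4 with $\rho=1$, $q=0$, $E=I_d$, and $j_0=t$. Then apply Lemma 5.2 with $\beta=\tau$ and $\theta=\sqrt\varepsilon/2300$. In the second round, perform item 4 on the resulting list, with $r=16\theta$. The cost is a polynomial times $(d/\varepsilon)^{Ct}$, and $(d/\varepsilon)^{Ct}\le(2k)^{C'\log(d/\varepsilon)}$. ∎

*Proof of Corollary 2.5.* The lower bound follows from Proposition 3.5, with $m$ chosen as in the proof of Theorem 2.1. For the upper bounds, assign $O(Q^2\log(2Q/\delta))$ new users to each query $\phi$. Each sends a sign with conditional mean $\phi(X,Y)/3$. Both signs have probability in $[1/3,2/3]$, so the channel is $(\log2)$-locally private. By Hoeffding's inequality, three times the average sign is a valid answer to every query, with probability at least $1-\delta/2$. Run the learner with failure probability $\delta/2$. The number of rounds is unchanged. ∎

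## 7. Discussion

With polynomial resources, a round improves the resolution of a hidden direction by only a polylogarithmic factor on the networks of Section 3. The algorithm of Theorem 2.2 achieves such a factor, on average over rounds, on every positive network. Repeated refinement is therefore necessary, while the sequential cost of building high-order moments can be amortized away.

The lower bound applies to gradient methods through their usual description by statistical queries [17]. Consider any loss and any architecture with polynomially many parameters, with polynomially bounded gradient coordinates evaluated to worst-case inverse-polynomial precision. Such a method needs $\Omega(\log n/\log\log n)$ gradient steps.

For general queries, our lower bound uses input-dependent label noise, as the conditional-mean model permits. For noiseless labels, it covers only correlation queries. We leave open whether nonlinear statistics of the label can save rounds when the noise is absent or independent of the input.
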